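\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=red,urlcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\spn}{\operatorname{span}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the High-Probability Nash Regret Bound for Fully Online Decentralized Learning in Markov $\alpha$-Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of learning Nash equilibria (NE) of a Markov $\alpha$-potential game from one trajectory, with one bandit sample per step. Etesami recently proved that, with high probability, KL-projected natural policy gradient (NPG) has time-averaged NE gap $\widetilde O(T^{-2/15})$, up to terms due to $\alpha$, the bias of the samples, and the sensitivity of the transitions. We give a short, self-contained proof of this theorem, for the same algorithm and parameters and with no loss in any coefficient. Comparing the KL step with a Frank--Wolfe step bounds the local gap of the current policy directly by the decrease of the potential. Moreover, the coverage assumption already bounds the number of states, so the estimation error can be controlled without occupancy weights and independently of the potential. The proof needs no coupling and no delayed optimality certificates, and its only concentration tool is the Azuma--Hoeffding inequality.
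\end{abstract}

\section{Introduction}

In a Markov game~\cite{shapley}, the players' actions determine both their current costs and the next state. When a common potential records the effect of every unilateral deviation~\cite{monderer}, at least approximately, independent local improvements can lead the players toward a Nash equilibrium (NE). Quantifying this is difficult in the \emph{fully online} setting. There the game is never reset, each player sees one scalar per step, and policies change at every step, but only at the state being visited.

The main theorem of Etesami~\cite[Theorem~2]{etesami} bounds the time-averaged NE gap, or \emph{NE regret}, of KL-projected natural policy gradient (NPG) in this setting. Our goal is a simpler proof of that theorem at full strength. We do not revisit the episodic algorithm or the congestion-game application of~\cite{etesami}.

\subsection{Related Literature}

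{\bf Markov potential and $\alpha$-potential games.} Leonardos et al.~\cite{leonardos} and Ding et al.~\cite{ding} obtained convergence rates for independent policy gradient in Markov potential games. Guo et al.~\cite{guo} introduced the $\alpha$-potential relaxation. Maheshwari et al.~\cite{maheshwari} proved asymptotic convergence of decentralized actor--critic dynamics along a single trajectory.

\smallskip
{\bf Finite-time fully online guarantees.} The proof in~\cite{etesami} is built on two occupancy-weighted sums: the error of the advantage estimates and the KL movement of the policies. Each is bounded in terms of the other. The NE gap is then recovered from the last update at each state, which requires transporting three delayed quantities to the current time. A later paper~\cite{etesami2} obtains the faster rate $\widetilde O(T^{-1/5})$ and a last-iterate bound for a different algorithm, based on a squared-$\ell_1$ proximal update with adaptive stepsizes. It also relies on stopping times, coupling, and delayed charging. We know of no other proof for KL-projected NPG. From~\cite{etesami} we keep the division into coverage, tracking, and potential improvement, as well as the policy-weighted error norm, the player-by-player telescoping, and the union bound over $|\mathcal S|+T$ waiting times. Table~\ref{tab:compare} shows what changes.

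\smallskip
{\bf Proximal steps and averaged estimators.} Testing a proximal step against a point on a segment is a standard device; see, e.g., Nesterov~\cite{nesterov}. Our test point is a Frank--Wolfe step, as in conservative policy iteration~\cite{kakade}. Fatkhullin and He~\cite{fatkhullin} likewise measure the progress of mirror descent by the value of the proximal problem rather than by the length of the step. The one-step error recursion for an averaged estimator is also standard. It is used by Mokhtari et al.~\cite{mokhtari}, by Gao et al.~\cite{gao} for proximal methods, and by Dong et al.~\cite{dong} for potential games.

\begin{table}[t]
\centering
\caption{Two proofs of the same regret bound. Lemma numbers in the middle column refer to~\cite{etesami}.}
\label{tab:compare}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.17\textwidth}p{0.42\textwidth}p{0.32\textwidth}}
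\hline
Task & Etesami~\cite{etesami} & This work\\
\hline
Coverage & Maximal coupling (Lemma 16) & Ratio of path probabilities\\
Tracking & Occupancy weights, two Freedman bounds, feedback from KL movement (Lemma 13) & No occupancy weights, one Azuma bound, no feedback\\
Potential decrease & Controls KL movement (Lemma 14) & Controls the local gap itself\\
Unvisited states & Three delayed quantities (Lemmas 15, 16) & One window inequality\\
\hline
\end{tabular}
\end{table}

\subsection{Contributions}

Theorem~\ref{thm:main} below implies \cite[Theorem~2]{etesami}, and its proof invokes no result of~\cite{etesami}. The simplification comes from three observations.

\begin{enumerate}
\item \textbf{A KL step is as good as a short Frank--Wolfe step.} The potential therefore decreases in proportion to the squared local gap of the \emph{current} policy, up to the estimation error. This gap is a Lipschitz function of the policy, so passing from the visited state to all states takes one triangle inequality.

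\item \textbf{Tracking needs no occupancy weights.} In~\cite{etesami}, these weights serve to avoid a factor $|\mathcal S|$. But if every state is visited within $H$ steps, then $|\mathcal S|\le H$, and the regret bound already pays for $H$. Dropping the weights removes their drift, and with it the feedback between tracking and policy movement.

\item \textbf{Coverage needs no coupling.} A KL step multiplies each action probability by a factor close to one. Hence every short path is at least half as likely under the learning dynamics as under a fixed policy.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:model} states the model. Section~\ref{sec:prelim} recalls two standard facts and proves the inequality for one KL step. Section~\ref{sec:online} describes the algorithm and proves the theorem, and Section~\ref{sec:conclusion} concludes. The two standard facts are proved in Appendix~\ref{app}.

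\subsection{Notation}

Let $[n]=\{1,\ldots,n\}$, and let $\Delta(\mathcal X)$ be the set of distributions on a finite set $\mathcal X$. For a distribution $p$ and a vector $v$, put $\|v\|_{[p]}^2:=\sum_a p(a)v(a)^2$ and $\spn(v):=\max_a v(a)-\min_a v(a)$. With $\|p-q\|_{\TV}=\frac12\|p-q\|_1$, any two distributions satisfy
\begin{equation}\label{eq:span}
|\langle p-q,v\rangle|\le\|p-q\|_{\TV}\,\spn(v).
\end{equation}
Time starts at $0$, and $\lesssim$ hides a numerical constant.

\section{Model and Problem Formulation}\label{sec:model}

The game has $n$ players, a finite state space $\mathcal S$, finite action sets $\mathcal A_i$, costs $c_i(s,a)\in[0,1]$, a transition kernel $P(\cdot\mid s,a)$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\mu$. Let $A_{\max}:=\max_i|\mathcal A_i|$. Under a stationary profile $\pi$, each player independently draws an action from $\pi_i(s)\in\Delta(\mathcal A_i)$ at state $s$. The resulting state kernel is denoted by $\bar P^\pi$. The values, the occupancy measure, and the NE gap are
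\begin{gather*}
V_i^\pi(s):=\E_\pi\Big[\sum_{t\ge0}\gamma^tc_i(S^t,A^t)\,\Big|\,S^0=s\Big],
\qquad
d^\pi:=(1-\gamma)\sum_{t\ge0}\gamma^t\mu(\bar P^\pi)^t,\\
\Gap(\pi):=\max_i\sup_{\pi_i'}\big[V_i^\pi(\mu)-V_i^{(\pi_i',\pi_{-i})}(\mu)\big]\le\frac1{1-\gamma},
\end{gather*}
where $V_i^\pi(\mu):=\langle\mu,V_i^\pi\rangle$. The \emph{transition sensitivity} $\delta_P$ is the largest value of $\|P(\cdot\mid s,a)-P(\cdot\mid s,a')\|_{\TV}$ over states $s$ and joint actions $a,a'$ that differ in one coordinate. For an exploration level $\zeta\in(0,1)$, set
\[
L_d:=\frac{\gamma\delta_P}{1-\gamma},\qquad M:=1+L_d,\qquad
\Delta_{i,\zeta}:=\Big\{p\in\Delta(\mathcal A_i):\ p(a)\ge\frac{\zeta}{|\mathcal A_i|}\ \ \forall a\Big\}.
\]

\begin{assumption}\label{ass:potential}
There are $\alpha\ge0$ and a function $\Psi$ such that, whenever $\pi$ and $\pi'$ differ only in the policy of one player $i$,
\[
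\big|\big(V_i^\pi(\mu)-V_i^{\pi'}(\mu)\big)-\big(\Psi(\pi)-\Psi(\pi')\big)\big|\le\alpha .
\]
\end{assumption}

\begin{assumption}\label{ass:coverage}
There are an integer $H_{\rm cov}\ge1$ and $p_{\min}>0$ with the following property. If $\pi_i(s)\in\Delta_{i,\zeta}$ for all $i$ and $s$, then from any initial state the chain $\bar P^\pi$ visits any given state at one of the times $1,\ldots,H_{\rm cov}$ with probability at least $p_{\min}$.\footnote{This is \cite[Assumption~2]{etesami}. There, the floor on the action probabilities is itself denoted by $\zeta$, and the assumption is applied to the iterates of the algorithm (in the proof of Lemma~16). We state it for the set in which those iterates lie. The irreducibility and aperiodicity in \cite[Assumption~1]{etesami} need not be assumed separately.}
\end{assumption}

\section{Preliminaries}\label{sec:prelim}

\subsection{Advantage Function and Sensitivity}

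Let $Q_i^\pi(s,a):=c_i(s,a)+\gamma\langle P(\cdot\mid s,a),V_i^\pi\rangle$. The \emph{marginalized advantage} $\bar A_i^\pi(s)\in\mathbb R^{\mathcal A_i}$ has entries
\[
\bar A_i^\pi(s,a_i):=\E_{A_{-i}\sim\pi_{-i}(s)}\big[Q_i^\pi(s,a_i,A_{-i})\big]-V_i^\pi(s),
\]
so that $\langle\pi_i(s),\bar A_i^\pi(s)\rangle=0$. The next two lemmas are standard; see Appendix~\ref{app} for proofs.

\begin{lemma}[Performance difference~\cite{kakade}]\label{lem:pdl}
If $\pi'=(\pi_i',\pi_{-i})$, then
\[
(1-\gamma)\big(V_i^\pi(\mu)-V_i^{\pi'}(\mu)\big)=\sum_s d^{\pi'}(s)\big\langle\pi_i(s)-\pi_i'(s),\bar A_i^\pi(s)\big\rangle .
\]
\end{lemma}

\begin{lemma}\label{lem:sens}
For profiles $\pi,\pi'$, let $D:=\max_s\sum_j\|\pi_j(s)-\pi_j'(s)\|_{\TV}$. Then, for all $i$ and $s$,
\begin{itemize}
\item[(i)] $\|\bar A_i^\pi(s)\|_\infty\le\spn(\bar A_i^\pi(s))\le M$;
\item[(ii)] $\|d^\pi-d^{\pi'}\|_{\TV}\le L_dD$;
\item[(iii)] $\|\bar A_i^\pi(s)-\bar A_i^{\pi'}(s)\|_\infty\le 2MD/(1-\gamma)$.
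\end{itemize}
\end{lemma}

\subsection{One KL-Projected Step}

In the following lemma, $v$ plays the role of the true advantage and $r$ that of its estimate.

\begin{lemma}\label{lem:kl}
Let $p\in\Delta_{i,\zeta}$, $r,v\in[-2,2]^{\mathcal A_i}$, and $0<\beta\le1/16$. Define
\[
p^+:=\argmin_{q\in\Delta_{i,\zeta}}\big\{\beta\langle q,r\rangle+\KL(q\|p)\big\},
\qquad
G:=\max_{q\in\Delta_{i,\zeta}}\langle p-q,v\rangle .
\]
Then
\begin{itemize}
\item[(i)] $e^{-4\beta}p\le p^+\le e^{4\beta}p$ coordinatewise, and hence $\|p^+-p\|_{\TV}\le4\beta$;
\item[(ii)] $\displaystyle\langle p-p^+,v\rangle\ge\beta\Big(\frac{\zeta G^2}{8A_{\max}}-2\|r-v\|_{[p]}^2\Big)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose $p^+\ne p$. Let $h:=\log(p^+/p)$ be largest at $a$ and smallest at $b$, so that $h(b)<0<h(a)$. Since $p^+(a)>p(a)\ge\zeta/|\mathcal A_i|$, it is feasible to move a little mass of $p^+$ from $a$ to $b$. Optimality gives $\beta r(a)+h(a)\le\beta r(b)+h(b)$. Thus $\|h\|_\infty\le h(a)-h(b)\le4\beta$. Finally, $\|p^+-p\|_{\TV}=\sum_{a'}\max\{p(a')-p^+(a'),0\}\le1-e^{-4\beta}\le4\beta$.

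(ii) Put $\mathcal E:=\|r-v\|_{[p]}^2$ and $\chi^2(q):=\sum_a(q(a)-p(a))^2/p(a)$. For every distribution $q$,
\[
\beta|\langle p-q,r-v\rangle|\le\tfrac14\chi^2(q)+\beta^2\mathcal E,
\qquad \KL(q\|p)\le\chi^2(q),
\qquad \KL(p^+\|p)\ge\tfrac14\chi^2(p^+).
\]
The first is Young's inequality, and the second follows from $\log x\le x-1$. The third holds because $p^+\le2p$ by (i), and $x\log x-x+1\ge(x-1)^2/4$ on $(0,2]$. Using these bounds and the minimality of $p^+$, we get, for every $q\in\Delta_{i,\zeta}$,
\begin{align*}
\beta\langle p-p^+,v\rangle
&\ge\beta\langle p-p^+,r\rangle-\KL(p^+\|p)-\beta^2\mathcal E\\
&\ge\beta\langle p-q,r\rangle-\KL(q\|p)-\beta^2\mathcal E\\
&\ge\beta\langle p-q,v\rangle-2\chi^2(q)-2\beta^2\mathcal E .
\end{align*}
Let $q^*$ attain $G$, and take $q=p+\theta(q^*-p)$ with $\theta=\beta\zeta G/(4A_{\max})\in[0,1]$. Then $\langle p-q,v\rangle=\theta G$ and $\chi^2(q)=\theta^2\big(\sum_aq^*(a)^2/p(a)-1\big)\le\theta^2A_{\max}/\zeta$. Substituting and dividing by $\beta$ proves (ii).
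\end{proof}

\section{Fully Online Learning with One-Sample Bandit Feedback}\label{sec:online}

\subsection{Estimation Oracle and Algorithm}

Let $\pi^t$ be the profile used at time $t$, and abbreviate $d^t:=d^{\pi^t}$ and $\bar A_i^t:=\bar A_i^{\pi^t}$. Let $\mathcal F_t$ be the history up to and including $S^t$, before the actions at time $t$ are drawn, and write $\E_t:=\E[\,\cdot\mid\mathcal F_t]$. After playing $A_i^t$, player $i$ receives a scalar $g_i^t$, whose law may depend on the whole history, and forms
\begin{equation}\label{eq:estimator}
\widehat A_i^t(a):=g_i^t\Big(\frac{\mathbf 1\{A_i^t=a\}}{\pi_i^t(a\mid S^t)}-1\Big),\qquad a\in\mathcal A_i .
\end{equation}

\begin{assumption}\label{ass:oracle}
There is a constant $L_{\widehat A}$ such that, almost surely, for all $i$ and $t$, we have $|g_i^t|\le1$ and $\|\E_t\widehat A_i^t-\bar A_i^t(S^t)\|_\infty\le L_{\widehat A}$.
\end{assumption}

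This is \cite[Assumption~4]{etesami}, and Algorithm~\ref{alg} is \cite[Algorithm~2]{etesami}. We index both by global time only.

\begin{algorithm}[t]
\caption{Fully online KL-projected NPG~\cite{etesami}}\label{alg}
\begin{algorithmic}[1]
\Require $\eta>0$ and $\omega,\zeta\in(0,1)$. For all $i,s$, let $\pi_i^0(s)$ be uniform and $r_i^{-1}(s)=0$.
\For{$t=0,1,2,\ldots$, with $s=S^t$, all players $i$ simultaneously}
\State Draw $A_i^t\sim\pi_i^t(s)$ independently, receive $g_i^t$, and form $\widehat A_i^t$ by \eqref{eq:estimator}.
\State Let $r_i^t(s)$ be $(1-\omega)r_i^{t-1}(s)+\omega\widehat A_i^t$, clipped coordinatewise to $[-M,M]$.
\State Set $\pi_i^{t+1}(s)=\argmin_{q\in\Delta_{i,\zeta}}\big\{\frac{\eta}{1-\gamma}\langle q,r_i^t(s)\rangle+\KL(q\|\pi_i^t(s))\big\}$.
\State For $x\ne s$, keep $r_i^t(x)=r_i^{t-1}(x)$ and $\pi_i^{t+1}(x)=\pi_i^t(x)$.
\State Observe $S^{t+1}\sim P(\cdot\mid S^t,A^t)$.
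\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Fully Online Algorithm}

Let Assumptions~\ref{ass:potential}--\ref{ass:oracle} hold. Fix $T\ge1$ and $\rho\in(0,1)$, and define
\begin{equation}\label{eq:scales}
\begin{gathered}
\Lambda:=\log\frac{16nA_{\max}(|\mathcal S|+T)}{\rho},\qquad
u:=\max\Big\{\frac{\Lambda}{(1-\gamma)T},\,\alpha\Big\},\\
H:=H_{\rm cov}\Big\lceil\frac2{p_{\min}}\log\frac{2(|\mathcal S|+T)}{\rho}\Big\rceil .
\end{gathered}
\end{equation}
Write $\beta:=\eta/(1-\gamma)$ and $\kappa:=n\beta/(1-\gamma)$. In Lemmas~\ref{lem:cover}--\ref{lem:gap} we assume
\begin{equation}\label{eq:standing}
L_d\le1\qquad\text{and}\qquad\kappa H^2\le1/16 .
\end{equation}
We will see that \eqref{eq:standing} holds whenever the theorem is not trivial. It gives $M\le2$ and $n\beta\le\kappa\le1/16$, so Lemma~\ref{lem:kl} applies to every update.

The number $\kappa$ measures the drift in one step. Indeed, let $\sigma$ be any profile in which each player $j$ uses either $\pi_j^t$ or $\pi_j^{t+1}$. By Lemma~\ref{lem:kl}(i), we can apply Lemma~\ref{lem:sens} to $\sigma$ and $\pi^t$ with $D\le4n\beta$. Hence
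\begin{equation}\label{eq:drift}
\|d^\sigma-d^t\|_1\le8\kappa,\qquad\|\bar A_i^\sigma(s)-\bar A_i^t(s)\|_\infty\le16\kappa\quad\forall i,s.
\end{equation}

\subsubsection{Coverage}

\begin{lemma}\label{lem:cover}
Let $\mathcal H$ be the event that, for every $t<T$, every state occurs among $S^{t+1},\ldots,S^{t+H}$. Then $\mathbb P(\mathcal H)\ge1-\rho/2$. In particular, $|\mathcal S|\le H$.
\end{lemma}

\begin{proof}
Given $\mathcal F_{t+j}$, the next state has law $\bar P^{\pi^{t+j}}(\cdot\mid S^{t+j})$. By Lemma~\ref{lem:kl}(i), $\bar P^{\pi^{t+j}}\ge e^{-4n\beta j}\bar P^{\pi^t}$ entrywise. By the tower property, given $\mathcal F_t$, every sequence of the next $H_{\rm cov}$ states therefore has at least $e^{-2n\beta H_{\rm cov}^2}\ge\frac12$ times its probability under $\bar P^{\pi^t}$. So each state is visited in these steps with conditional probability at least $p_{\min}/2$. Applying this to $H/H_{\rm cov}$ consecutive blocks gives, for all $t$ and $s$,
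\[
\mathbb P\big(s\notin\{S^{t+1},\ldots,S^{t+H}\}\mid\mathcal F_t\big)\le\Big(1-\frac{p_{\min}}2\Big)^{H/H_{\rm cov}}\le\frac{\rho}{2(|\mathcal S|+T)} .
\]
Take a union bound over the pairs $(0,s)$ for $s\in\mathcal S$ and $(t,S^t)$ for $t<T$. With probability at least $1-\rho/2$, every state appears at one of the times $1,\ldots,H$ and reappears within $H$ steps of each visit made before time $T$. This implies $\mathcal H$.
\end{proof}

\subsubsection{Tracking without occupancy weights}

Define the tracking error at the visited state by $\mathcal E_i^t:=\|r_i^t(S^t)-\bar A_i^t(S^t)\|^2_{[\pi_i^t(S^t)]}$.

\begin{lemma}\label{lem:track}
With probability at least $1-\rho$, the event $\mathcal H$ holds and
\[
\bar{\mathcal E}:=\max_i\frac1T\sum_{t<T}\mathcal E_i^t\ \lesssim\
L_{\widehat A}^2+\omega A_{\max}+\Big(\frac{H\kappa}{\omega}\Big)^2+\frac{H}{\omega T}+\sqrt{\frac\Lambda T}.
\]
\end{lemma}

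\begin{proof}
Fix a player and drop its index. At time $t$, write $p=\pi^t(S^t)$, $v=\bar A^t(S^t)$, and $r=r^{t-1}(S^t)$. Let $\mathcal B^t:=\|r-v\|_{[p]}^2$ be the error before the new sample is used. It is $\mathcal F_t$-measurable, and $\mathcal B^t,\mathcal E^t\le16$. From \eqref{eq:estimator},
\[
\E_t\|\widehat A^t\|_{[p]}^2\le\E_{a\sim p}\big[1/p(a)\big]\le A_{\max},\qquad\sum_ap(a)|\widehat A^t(a)|\le2 .
\]
Clipping moves no coordinate away from $v\in[-M,M]^{\mathcal A_i}$. The bias--variance decomposition and convexity therefore give
\[
\E_t\mathcal E^t\le\big\|(1-\omega)(r-v)+\omega(\E_t\widehat A^t-v)\big\|_{[p]}^2+\omega^2A_{\max}
\le(1-\omega)\mathcal B^t+\omega L_{\widehat A}^2+\omega^2A_{\max}.
\]
The update moves $r(a)$ by at most $\omega(|\widehat A^t(a)|+2)$, and $x\mapsto x^2$ is $8$-Lipschitz on $[-4,4]$. Thus $|\mathcal E^t-\mathcal B^t|\le32\omega$, and so $|\mathcal E^t-\E_t\mathcal E^t|\le64\omega$. By the Azuma--Hoeffding inequality,\footnote{If $X_0,\ldots,X_{T-1}$ are martingale differences with $|X_t|\le b$, then $\mathbb P(\sum_tX_t>b\sqrt{2Tx})\le e^{-x}$ for all $x>0$~\cite{azuma}. We take $x=\Lambda\ge\log(2n/\rho)$.} with probability at least $1-\rho/(2n)$,
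\begin{equation}\label{eq:azuma}
\sum_{t<T}\mathcal E^t\le(1-\omega)\sum_{t<T}\mathcal B^t+T\big(\omega L_{\widehat A}^2+\omega^2A_{\max}\big)+64\omega\sqrt{2T\Lambda}.
\end{equation}

Now assume $\mathcal H$. Suppose $s=S^t$ has been visited before, most recently at time $t'$, so that $t-t'\le H$. Then $r=r^{t'}(s)$ and $p=\pi^{t'+1}(s)\le e^{4\beta}\pi^{t'}(s)$. By the triangle inequality and \eqref{eq:drift},
\[
\sqrt{\mathcal B^t}\le e^{2\beta}\sqrt{\mathcal E^{t'}}+16H\kappa\le\sqrt{\mathcal E^{t'}}+32H\kappa ,
\]
where we used $e^{2\beta}\le1+4\kappa$ and $\mathcal E^{t'}\le16$. The map $t\mapsto t'$ is injective, and at most $|\mathcal S|\le H$ times are first visits. Since $(1-\omega)(x+y)^2\le(1-\frac\omega2)x^2+\frac2\omega y^2$, it follows that
\[
(1-\omega)\sum_{t<T}\mathcal B^t\le\Big(1-\frac\omega2\Big)\sum_{t<T}\mathcal E^t+\frac{2T(32H\kappa)^2}{\omega}+16H .
\]
Insert this in \eqref{eq:azuma}, rearrange, and divide by $\omega T/2$. A union bound over the players and Lemma~\ref{lem:cover} finish the proof.
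\end{proof}

\subsubsection{Potential improvement}

Define the local gaps of the current policy and their weighted squares by
\[
G_i^t(s):=\max_{q\in\Delta_{i,\zeta}}\big\langle\pi_i^t(s)-q,\bar A_i^t(s)\big\rangle\in[0,2],
\qquad
f_t(s):=d^t(s)\sum_{i=1}^nG_i^t(s)^2 .
\]
The potential controls $f_t$ at the visited state.

\begin{lemma}\label{lem:potential}
On every trajectory, $\displaystyle\frac1T\sum_{t<T}f_t(S^t)\lesssim\frac{nA_{\max}}{\zeta}\Big(\frac{nu}{\kappa}+\kappa+\bar{\mathcal E}\Big)$.
\end{lemma}

\begin{proof}
Fix $t$ and put $s=S^t$. Let $\sigma^i$ be the profile in which players $1,\ldots,i$ follow $\pi^{t+1}$ and the others follow $\pi^t$. The profiles $\sigma^{i-1}$ and $\sigma^i$ differ only in player $i$'s policy at $s$, by the vector $x_i:=\pi_i^t(s)-\pi_i^{t+1}(s)$, and $\|x_i\|_1\le8\beta$. Lemma~\ref{lem:pdl}, the bounds \eqref{eq:drift}, and Lemma~\ref{lem:kl}(ii) give, in turn,
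\begin{align*}
(1-\gamma)\big(V_i^{\sigma^{i-1}}(\mu)-V_i^{\sigma^i}(\mu)\big)
&=d^{\sigma^i}(s)\big\langle x_i,\bar A_i^{\sigma^{i-1}}(s)\big\rangle\\
&\ge d^t(s)\big\langle x_i,\bar A_i^t(s)\big\rangle-256\beta\kappa\\
&\ge\beta\Big(\frac{\zeta}{8A_{\max}}d^t(s)G_i^t(s)^2-2\mathcal E_i^t-256\kappa\Big).
\end{align*}
Sum over $i$, and use Assumption~\ref{ass:potential} and $(1-\gamma)/\beta=n/\kappa$:
\[
\frac{\zeta}{8A_{\max}}f_t(S^t)\le\frac n\kappa\big(\Psi(\pi^t)-\Psi(\pi^{t+1})+n\alpha\big)+2\sum_i\mathcal E_i^t+256n\kappa .
\]
Now average over $t<T$. Changing one player at a time shows that $\Psi(\pi^0)-\Psi(\pi^T)\le n(\frac1{1-\gamma}+\alpha)$, so the first term on the right averages to at most $3n^2u/\kappa$.
\end{proof}

\subsubsection{From the visited state to the NE gap}

\begin{lemma}\label{lem:gap}
On $\mathcal H$,
\[
\frac{1-\gamma}T\sum_{t<T}\Gap(\pi^t)\le\Big(\frac HT\sum_{t<T}f_t(S^t)+96nH\kappa\Big)^{1/2}+\frac HT+2\zeta+2L_d .
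\]
\end{lemma}

\begin{proof}
Consider a deviation $\pi'=(\pi_i',\pi_{-i}^t)$. Mixing $\pi_i'(s)$ with the uniform distribution, with weight $\zeta$ on the latter, gives a point of $\Delta_{i,\zeta}$. So \eqref{eq:span} yields $\langle\pi_i^t(s)-\pi_i'(s),\bar A_i^t(s)\rangle\le G_i^t(s)+2\zeta$. Also, $\|d^{\pi'}-d^t\|_{\TV}\le L_d$ by Lemma~\ref{lem:sens}(ii). By Lemma~\ref{lem:pdl}, \eqref{eq:span}, and Cauchy--Schwarz,
\begin{equation}\label{eq:gap}
(1-\gamma)\Gap(\pi^t)\le\max_i\langle d^t,G_i^t\rangle+2\zeta+2L_d\le\|f_t\|_1^{1/2}+2\zeta+2L_d .
\end{equation}

Since $G_i^t(s)=\max_{q\in\Delta_{i,\zeta}}\langle-q,\bar A_i^t(s)\rangle$, it changes by at most $16\kappa$ per step by \eqref{eq:drift}. Hence $\|f_{t+1}-f_t\|_1\le n(4\cdot8\kappa+4\cdot16\kappa)=96n\kappa$. Let $t<T-H$. For each state $s$, choose a time $\ell_s\in\{t+1,\ldots,t+H\}$ at which it is visited. These times are distinct, so
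\[
\|f_t\|_1\le\sum_s\Big(f_{\ell_s}(s)+\sum_{\ell=t}^{t+H-1}|f_{\ell+1}(s)-f_\ell(s)|\Big)
\le\sum_{\ell=t+1}^{t+H}f_\ell(S^\ell)+96nH\kappa .
\]
Each $\ell<T$ belongs to at most $H$ of these windows. To conclude, sum \eqref{eq:gap} over $t<T-H$, apply Cauchy--Schwarz, and use $(1-\gamma)\Gap(\pi^t)\le1$ for the last $H$ times.
\end{proof}

\subsubsection{The high-probability NE-regret bound}

It remains to substitute the parameters of~\cite{etesami}. As there, let $L_{\bar A}:=\frac{4M}{1-\gamma}$ and $\eta_{\rm cov}:=\frac{p_{\min}(1-\gamma)}{2\delta_PnMH_{\rm cov}^2}$, with $\eta_{\rm cov}=\infty$ if $\delta_P=0$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:potential}--\ref{ass:oracle} hold, let $T\ge1$ and $\rho\in(0,1)$, and define $\Lambda,u,H$ by \eqref{eq:scales}. Fix any $c_\eta,c_\omega,c_\zeta\in(0,\frac14]$, and run Algorithm~\ref{alg} with
\begin{gather*}
\eta=\min\Big\{\eta_{\rm cov},\ c_\eta\frac{1-\gamma}{nL_{\bar A}}H^{-1/2}u^{3/5}\Big\},\qquad
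\omega=\min\Big\{\frac14,\ c_\omega H^{1/4}u^{2/5}\Big\},\\
\zeta=\min\Big\{\frac14,\ c_\zeta\max\big\{H^{1/2}u^{2/15},L_{\widehat A}^{2/3}\big\}\Big\}.
\end{gather*}
Then, with probability at least $1-\rho$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\Gap(\pi^t)\le
\frac{C\sqrt{nA_{\max}H}}{1-\gamma}\Big(\sqrt{n+A_{\max}}\;u^{2/15}+L_{\widehat A}^{2/3}\Big)+\frac{2L_d}{1-\gamma},
\end{equation}
where $C\ge1$ depends only on $c_\eta,c_\omega,c_\zeta$.
\end{theorem}

\begin{proof}
In this proof, hidden constants may depend on $c_\eta,c_\omega,c_\zeta$. Put
\[
\varepsilon:=\sqrt{nA_{\max}H}\Big(\sqrt{n+A_{\max}}\;u^{2/15}+L_{\widehat A}^{2/3}\Big).
\]
Since $\Gap\le1/(1-\gamma)$, we may assume $\varepsilon\le1$ and $L_d\le1$. Then $H^{1/2}u^{2/15}$, $u$, and $L_{\widehat A}$ are at most $1$, so $\omega$ and $\zeta$ equal the second entries of their minima. The second entry for $\eta$ corresponds to
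\[
\kappa=\frac{c_\eta}{4M}H^{-1/2}u^{3/5}\le\frac{(H^{1/2}u^{2/15})^3}{16H^2}\le\frac1{16H^2}.
\]
The first entry corresponds to $\kappa\ge p_{\min}/(4H_{\rm cov}^2)\ge1/(4H^2)$, because $H\ge H_{\rm cov}/p_{\min}$. So $\eta$ also equals its second entry, and \eqref{eq:standing} holds.

Work on the event of Lemma~\ref{lem:track}, and let $w:=H^{1/2}u^{2/5}\le1$. Since $1/T\le\Lambda/T\le u\le1$,
\[
\frac u\kappa\lesssim w,\qquad\Big(\frac{H\kappa}\omega\Big)^2\lesssim w,\qquad
\frac H{\omega T}\lesssim w^{3/2}\le w,\qquad
\max\Big\{\kappa,\ \omega,\ \sqrt{\Lambda/T}\Big\}\le w .
\]
Lemmas~\ref{lem:track} and~\ref{lem:potential} and the choice of $\zeta$ now give
\[
\frac HT\sum_{t<T}f_t(S^t)\lesssim nA_{\max}H\,\frac{(n+A_{\max})w+L_{\widehat A}^2}{\zeta}
\lesssim nA_{\max}H\Big((n+A_{\max})u^{4/15}+L_{\widehat A}^{4/3}\Big)\le\varepsilon^2 .
\]
Finally, $nH\kappa\le nHu^{4/15}\le\varepsilon^2$, $H/T\le Hu\le\varepsilon^2\le\varepsilon$, and $\zeta\le\varepsilon$. Lemma~\ref{lem:gap} yields \eqref{eq:main}.
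\end{proof}

\begin{remark}
Since $H=\widetilde O(H_{\rm cov}/p_{\min})$, where $\widetilde O$ hides logarithms, the right side of \eqref{eq:main} is at most
\[
\mathfrak C_1\Big(\frac{\Lambda}{(1-\gamma)T}+\alpha\Big)^{2/15}+\mathfrak C_2L_{\widehat A}^{2/3}+\frac{2L_d}{1-\gamma},
\]
where
\[
\mathfrak C_1=\widetilde O\bigg(\sqrt{\frac{H_{\rm cov}}{p_{\min}}}\,\frac{\sqrt nA_{\max}+n\sqrt{A_{\max}}}{1-\gamma}\bigg),\qquad
\mathfrak C_2=\widetilde O\bigg(\sqrt{\frac{H_{\rm cov}}{p_{\min}}}\,\frac{\sqrt{nA_{\max}}}{1-\gamma}\bigg).
\]
This is the bound of \cite[Theorem~2]{etesami} with every occurrence of $1+L_d$ replaced by $1$, so that theorem follows.
\end{remark}

\begin{remark}
A path of $H_{\rm cov}$ steps visits at most $H_{\rm cov}$ states. Summing Assumption~\ref{ass:coverage} over the target state therefore gives $|\mathcal S|\le H_{\rm cov}/p_{\min}$. Thus the coefficients $\mathfrak C_1$ and $\mathfrak C_2$, both here and in~\cite{etesami}, implicitly contain a factor of at least $\sqrt{|\mathcal S|}$.
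\end{remark}

\section{Conclusions}\label{sec:conclusion}

The fully online regret bound for KL-projected NPG follows from one inequality for a single KL step and one scalar recursion for the estimation error. Asynchrony enters only through the fact that every window of $H$ steps contains every state. The update rule enters only through Lemma~\ref{lem:kl}, so the same proof covers any rule on the truncated simplex with the two properties stated there. We have not addressed the faster rate or the last-iterate guarantee of~\cite{etesami2}, and it would be interesting to know whether they have equally short proofs.

\appendix

\section{Omitted Proofs for Section~\ref{sec:prelim}}\label{app}

\subsection{Proof of Lemma~\ref{lem:pdl}}

\begin{proof}
Along a trajectory of $\pi'$ started from $\mu$,
\[
\E_{\pi'}\big[c_i(S^t,A^t)+\gamma V_i^\pi(S^{t+1})-V_i^\pi(S^t)\mid S^t\big]=\big\langle\pi_i'(S^t),\bar A_i^\pi(S^t)\big\rangle .
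\]
Multiply by $(1-\gamma)\gamma^t$, take expectations, and sum over $t$. The left side telescopes to $(1-\gamma)(V_i^{\pi'}(\mu)-V_i^\pi(\mu))$, and the right side becomes $\sum_sd^{\pi'}(s)\langle\pi_i'(s),\bar A_i^\pi(s)\rangle$. The claim follows because $\langle\pi_i(s),\bar A_i^\pi(s)\rangle=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sens}}

\begin{proof}
(i) We have $0\le V_i^\pi\le1/(1-\gamma)$. By \eqref{eq:span}, changing any one player's action changes $Q_i^\pi(s,a)$ by at most $1+\gamma\delta_P/(1-\gamma)=M$. This bounds the span of $\bar A_i^\pi(s)$. The span bounds the sup-norm, because $\bar A_i^\pi(s)$ has mean zero under $\pi_i(s)$.

(ii) Suppose that a function $\phi$ of the joint action changes by at most $b$ when one coordinate changes. Replacing the players' policies one at a time and using \eqref{eq:span} gives
\begin{equation}\label{eq:hybrid}
\big|\E_{A\sim\pi(s)}\phi(A)-\E_{A\sim\pi'(s)}\phi(A)\big|\le bD .
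\end{equation}
Taking $\phi(a)=P(X\mid s,a)$ for $X\subseteq\mathcal S$ shows that corresponding rows of $\bar P^\pi$ and $\bar P^{\pi'}$ are within $\delta_PD$ in total variation. Since $d^\pi=(1-\gamma)\mu+\gamma d^\pi\bar P^\pi$, we obtain $\|d^\pi-d^{\pi'}\|_{\TV}\le\gamma\|d^\pi-d^{\pi'}\|_{\TV}+\gamma\delta_PD$, which is (ii).

(iii) Let $x:=\|V_i^\pi-V_i^{\pi'}\|_\infty$, so that $\|Q_i^\pi-Q_i^{\pi'}\|_\infty\le\gamma x$. Both terms in the definition of $\bar A_i^\pi(s,a_i)$ are averages of $Q_i^\pi(s,\cdot)$. By \eqref{eq:hybrid} with $b=M$, each changes by at most $MD+\gamma x$ when $\pi$ is replaced by $\pi'$. For the term $V_i^\pi(s)$, this says $x\le MD+\gamma x$. Hence $MD+\gamma x\le MD/(1-\gamma)$, and adding the two changes proves (iii).
\end{proof}

\end{document}
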